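\documentclass[12pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathrm{F}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\est}{e_{\mathrm{est}}}
\newcommand{\pred}{e_{\mathrm{pred}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator*{\argmin}{arg\,min}
\numberwithin{equation}{section}

\title{Minimax Supervised Factor Modeling for High-Dimensional Linear Time Series with Short or Long Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

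\begin{document}
\maketitle

\begin{abstract}
This paper studies an $N$-dimensional infinite-order vector autoregression (VAR) whose coefficient matrices share a low-dimensional column space and a low-dimensional row space. Huang, Lu and Li (2023) bounded its estimation and prediction errors under exponential decay and a bounded spectral density, and they asked for a technique that covers long memory. We determine the minimax rate of both errors up to constants, for all ranks, all dimensions $N$ up to the sample size $T$, and decay profiles ranging from exponential to $j^{-\alpha}$ with any $\alpha>1$. The bound on the spectral density is replaced by a bound on the variance, so stationary long-memory processes are included. For fixed ranks, the rate is $(N+\log T)/T$ under exponential decay, against the earlier bound $N\log T/T$, and it is $N/T+T^{-(2\alpha-1)/(2\alpha)}$ under polynomial decay. A single penalized least squares procedure attains these rates without knowing the ranks or the decay.
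\end{abstract}

\section{Introduction}

Large panels of economic and financial series often depend on their distant past, and a VAR of small order then describes them poorly. A natural framework is the general linear process together with its VAR$(\infty)$ form,
\begin{equation}\label{eq:model}
y_t=\varepsilon_t+\sum_{j=1}^\infty\Psi_j\varepsilon_{t-j}
\qquad\text{and}\qquad
y_t=\sum_{j=1}^\infty A_j^*y_{t-j}+\varepsilon_t,
\end{equation}
where $y_t\in\R^N$ is observed for $1\le t\le T$. Huang, Lu and Li \cite{HLL} proposed the supervised factor model, in which the columns of all the $A_j^*$ span at most $r_1$ dimensions and their rows span at most $r_2$. Write $r=r_1\wedge r_2$ and $\bar r=r_1\vee r_2$. Their main result (Theorem 2 there) concerns a rank-constrained group Lasso with running order $T_0$. For a fixed exponential decay rate and $T_0\le T/2$, it bounds the estimation and prediction errors by a multiple of
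\begin{equation}\label{eq:old}
\frac{(rN+\log T_0)\log T}{T}.
\end{equation}
It requires known ranks, a spectral density bounded above and below, and $T\gtrsim(r+\log^2T)N$. No lower bound is given. Their concluding section singles out the exclusion of long-memory models, such as ARFIMA, as an open problem.

Related work treats parts of this problem. Goldenshluger and Zeevi \cite{GZ} gave minimax bounds for a scalar Gaussian AR$(\infty)$ process with exponential decay, and Zheng \cite{Zh} studied a sparse VAR$(\infty)$ model with parametric decay. Alquier et al.\ \cite{Al} selected the rank of a VAR(1) model by penalization. Closest to our setting, Y\"uksel, Even and Flammarion \cite{YEF} estimated a VAR$(p)$ model with rank-$r$ coefficients by norm-constrained least squares. Their squared error is of order $prN/T$ up to polylogarithmic factors, with no mixing condition, but their treatment of omitted lags needs an extra stability condition.

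Omitted lags are the main difficulty under long memory. For fractional noise with memory parameter $d\in(0,1/2)$, the coefficients beyond lag $p$ have squared sum of order $p^{-1-2d}$. Yet the best predictor of order $p$ has excess error of order $1/p$ \cite{Go,So}. Balancing this error against a variance $p/T$ cannot give a rate faster than $T^{-1/2}$.

The first contribution of this paper is an oracle inequality that needs no decay rate and no upper bound on the spectral density. The estimator shrinks distant lags instead of deleting them. It also fits the effect of the lags beyond $T_0$, which we show to be approximately sparse in the frequency domain.

The second contribution is the resulting rate. Suppose that $\|A_j^*\|_\op\lesssim a_j$, and let $s(m)$ be the number of lags with $a_j^2\ge m/T$. Both errors are then bounded by a multiple of
\begin{equation}\label{eq:rate}
\psi=\frac1T\min\big\{\bar rN+r_1r_2\,s(\bar r),\ rN\,s(N)\big\}.
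\end{equation}
In the first expression the two factor spaces are paid for once, whereas \eqref{eq:old} pays $rN$ at every active lag. The third contribution is a matching lower bound. It is attained by short-memory Gaussian processes, so allowing long memory does not change the minimax rate.

Section 2 presents the estimator and the upper bounds, Section 3 gives the lower bound, and Section 4 concludes. All proofs are in the appendix. A tensor $\cA$ is identified with its slices $A_1,A_2,\dots$, and its first two matricizations are $\cA_{(1)}=(A_1,A_2,\dots)$ and $\cA_{(2)}=(A_1^\top,A_2^\top,\dots)$. The Frobenius, operator and nuclear norms are $\|\cdot\|_\F$, $\|\cdot\|_\op$ and $\|\cdot\|_*$. The set of $N\times k$ matrices with orthonormal columns is $\mathcal O^{N\times k}$, and $\mathbf 1(\cdot)$ is an indicator. We write $x\lesssim y$ if $x\le Cy$ for a constant $C$ that does not depend on $N,T,T_0,r_1$ or $r_2$.

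\section{High-dimensional linear time series with short or long memory}

\subsection{Low-rank linear time series}

Let $\M_1$ and $\M_2$ be the spaces spanned by the columns and by the rows of all the $A_j^*$. Throughout, $\dim\M_i\le r_i$ with $1\le r_i\le N$, and $K\ge4$ is a fixed constant.

\begin{assumption}[Summability and bounded variance]\label{as:1}
Both equations in \eqref{eq:model} hold, with $\sum_j\|\Psi_j\|_\F^2<\infty$, $\sum_j\|A_j^*\|_\op\le K$ and $\|\var(y_t)\|_\op\le K$.
\end{assumption}

\begin{assumption}[Sub-Gaussian errors]\label{as:2}
We have $\varepsilon_t=\Sigma^{1/2}\xi_t$ with $K^{-1}I\preceq\Sigma\preceq KI$. The vectors $\xi_t$ are i.i.d. Their coordinates are independent, have mean zero and variance one, and satisfy $\E e^{x\xi_{it}}\le e^{Kx^2/2}$ for all real $x$.
\end{assumption}

\begin{assumption}[Decay profile]\label{as:3}
We have $\|A_j^*\|_\op\le Ka_j$, where $1=a_1\ge a_2\ge\dots\ge0$. For some $\alpha>1$ and $L\ge1$, it holds that $a_k\le L(j/k)^\alpha a_j$ whenever $k\ge j$.
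\end{assumption}

Assumption \ref{as:3} covers both $a_j=\rho^{j-1}$ with $0<\rho<1$ and $a_j=j^{-\alpha}$. For $1\le m\le T$, the quantity in \eqref{eq:rate} is $s(m)=\max\{j:a_j^2\ge m/T\}$. Since $a_j\le L/j$,
\begin{equation}\label{eq:s}
1\le s(m)\le L\sqrt{T/m}.
\end{equation}

\begin{remark}\label{rem:arfima}
Let $U\in\mathcal O^{N\times r}$, $0<d<1/2$ and $I-\sum_jA_j^*z^j=I-UU^\top+(1-z)^dUU^\top$. The factors $U^\top y_t$ are then fractionally integrated. Here $A_j^*=\pi_jUU^\top$ with $0<\pi_j\lesssim j^{-1-d}$ and $\sum_j\pi_j=1$, and the variance is finite \cite{Ho}. So Assumptions \ref{as:1} and \ref{as:3} hold with $a_j=j^{-1-d}$ and a suitable $K$, although the spectral density is unbounded. The assumptions do not prescribe the location or the shape of such poles.
\end{remark}

\subsection{High-dimensional estimation}

Fix a running order $1\le T_0\le T/2$ and let $n=T-T_0$. Define $N\times n$ matrices $Y$, $X_j$, $\cE$, $M^*$ and $R$ whose columns, for $T_0<t\le T$, are respectively
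\[
y_t,\qquad y_{t-j},\qquad \varepsilon_t,\qquad \mu_t=\sum_{j\ge1}A_j^*y_{t-j},\qquad \sum_{j>T_0}A_j^*y_{t-j}.
\]
For $\cA\in\R^{N\times N\times T_0}$ write $\cA X=\sum_{j\le T_0}A_jX_j$. Let $\cA^*$ consist of the first $T_0$ true slices, so that $Y=\cA^*X+R+\cE$. Accuracy is measured by
\[
\est(\cA)=\sum_{j\ge1}\|A_j-A_j^*\|_\F^2
\qquad\text{and}\qquad
\pred(M)=n^{-1}\|M-M^*\|_\F^2,
\]
where $A_j=0$ for $j>T_0$. The two errors used in \cite{HLL} are $\est(\cA)$ and $\pred(\cA X)$.

We fit $Y$ by $\cA X+H$, where the matrix $H$ estimates the truncated term $R$. Let $\Phi=(\varphi_1,\dots,\varphi_n)$ be the orthonormal real Fourier (Hartley) basis of $\R^n$, with $\varphi_k(t)=n^{-1/2}\{\cos(2\pi kt/n)+\sin(2\pi kt/n)\}$. Sparsity over frequencies is measured by
\[
\|H\|_\flat=\sum_{k=1}^n\|H\varphi_k\|_2 .
\]
For the lags we use the weight $w(x)=1$ for $x\le1$ and $w(x)=x\log^2(ex)$ for $x>1$. Comparison with an integral gives
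\begin{equation}\label{eq:w}
\sum_{j\ge1}1/w(j/p)\le2p\qquad\text{for every integer }p\ge1 .
\end{equation}
A \emph{structure} is a triple of positive integers $\omega=(k_1,k_2,p)$ with $k_1,k_2\le N$ and $p\le T_0$. Its shrinkage penalty is
\[
J_\omega(\cA,H)=\sum_{p<j\le T_0}w(j/p)\|A_j\|_\F^2+\frac{\log(NT)}{k_2pn}\|H\|_\flat^2 .
\]
Shrinkage that grows with the lag goes back to the Minnesota prior \cite{Li}. Aggarwal \cite{Ag} recently used a related scaling, by a known envelope, in an infinite-memory logistic model.

Sample second moments need not concentrate under Assumption \ref{as:1}, so the complexity of $\omega$ is computed from the data. Define
\begin{align*}
\wh\Lambda_k&=k+\max_{V\in\mathcal O^{N\times k}}\frac1T\sum_{t=1}^T\|V^\top y_t\|_2^2,\\
\wh\Gamma_p&=\wh\Lambda_N+\max\Big\{\frac1n\Big\|\sum_{j\le T_0}b_jX_j\Big\|_\F^2:\ b\in\R^{T_0},\ \sum_{j\le T_0}w(j/p)b_j^2\le1\Big\},\\
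\wh D_\omega&=Nk_1\mathbf 1(k_1<N)+\wh\Gamma_pk_2\mathbf 1(k_2<N)+k_1\wh\Lambda_{k_2}p .
\end{align*}
Both maxima are eigenvalue computations. The three terms of $\wh D_\omega$ account for the two factor spaces and the core tensor. The estimator is any measurable minimizer
\begin{equation}\label{eq:est}
(\wh\omega,\wh\cA,\wh H)\in\argmin_{\omega,\cA,H}\Big\{\frac1n\|Y-\cA X-H\|_\F^2+J_\omega(\cA,H)+\frac{\lambda\wh D_\omega}{n}\Big\}
\end{equation}
subject to
\[
\rank(\cA_{(1)},H)\le k_1,\qquad \rank(\cA_{(2)})\le k_2,\qquad \sum_j\|A_j\|_\op\le K .
\]
The last constraint is of the kind used in \cite{YEF}. The fitted values are $\wh M=\wh\cA X+\wh H$. The \emph{sieve version} of \eqref{eq:est} adds the constraint $H=0$.

If the fitted values must come from a VAR filter alone, we apply one ridge step,
\begin{equation}\label{eq:proj}
\check\cA=\argmin_{\cA\in\R^{N\times N\times T_0}}\big\{\|\cA-\wh\cA\|_\F^2+n^{-1}\|\cA X-\wh M\|_\F^2\big\}.
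\end{equation}
Unlike $\wh\cA$, the tensor $\check\cA$ need not have low ranks.

\subsection{Non-asymptotic properties}

We first give an oracle inequality that has no condition on the decay or on the dimension.

\begin{theorem}[Oracle inequality]\label{thm:1}
Suppose that Assumptions \ref{as:1} and \ref{as:2} hold. There are constants $\lambda_0$ and $C$, depending only on $K$, with the following property. If $\lambda\ge\lambda_0$ and $u\ge0$, then with probability at least $1-e^{-u}$,
\begin{align*}
\est(\wh\cA)+\pred(\wh M)\le C\Big[&\frac{\lambda\wh D_\omega+u}{n}+\sum_{j>p}w(j/p)\|A_j^*\|_\F^2\\
&+\frac1n\min\Big\{\|R\|_\F^2,\ \frac{\log(NT)}{k_2p}\|R\|_\flat^2\Big\}\Big]
\end{align*}
for all structures $\omega=(k_1,k_2,p)$ with $k_1\ge r_1$ and $k_2\ge r_2$. The same holds for the sieve version, with $\|R\|_\F^2$ in place of the minimum.
\end{theorem}

The three terms are the estimation, approximation and truncation errors. The approximation error involves only the coefficients, so a pole of the spectral density does not inflate it.

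To see why $H$ is fitted, take fixed ranks, $a_j=j^{-\alpha}$ and $T_0\asymp T$. The variance bound gives only $\E\|R\|_\F^2/n\lesssim T^{2-2\alpha}$, which exceeds the target $T^{-(2\alpha-1)/(2\alpha)}$ when $\alpha<(3+\sqrt5)/4$. Lemma \ref{lem:freq} in the appendix shows that the second entry of the minimum improves this bound by a factor $p/\log^3T$. That is enough for every $\alpha>1$.

\begin{theorem}[General linear process]\label{thm:2}
Suppose that Assumptions \ref{as:1}--\ref{as:3} hold and $T\ge N\vee100L^2$. Let $T_0=\lfloor T/2\rfloor$ and $\lambda\ge\lambda_0$. Then
\[
\E\{\est(\wh\cA)+\pred(\wh M)\}\le C\psi
\qquad\text{and}\qquad
\E\{\est(\check\cA)+\pred(\check\cA X)\}\le C\psi,
\]
where $\psi$ is given by \eqref{eq:rate} and $C$ depends only on $K,L,\alpha$ and $\lambda$.
\end{theorem}

The procedure uses $K$, but not the ranks or the profile. For $a_j=\rho^{j-1}$ and $a_j=j^{-\alpha}$, respectively,
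\begin{align}
\psi&\asymp\min\Big\{\frac{\bar rN+r_1r_2\log(eT/\bar r)}{T},\ \frac{rN\log(eT/N)}{T}\Big\},\label{eq:exp}\\
\psi&\asymp\min\Big\{\frac{\bar rN}{T}+r\Big(\frac{\bar r}{T}\Big)^{1-\frac1{2\alpha}},\ r\Big(\frac NT\Big)^{1-\frac1{2\alpha}}\Big\}.\label{eq:poly}
\end{align}
For the model in Remark \ref{rem:arfima} with fixed $r$, the bound is $N/T+T^{-(1+2d)/(2+2d)}$. Its second term is of smaller order than $T^{-1/2}$ for every $d\in(0,1/2)$.

Under short memory, the sieve version suffices and the bound holds with exponentially high probability. Let $f$ be the spectral density of $y_t$, normalized so that $\var(y_t)=(2\pi)^{-1}\int_{-\pi}^{\pi}f(\theta)\,d\theta$.

\begin{corollary}[Exponential decay]\label{cor:1}
Suppose that Assumptions \ref{as:1}--\ref{as:3} hold with $a_j=\rho^{j-1}$, and that $f\preceq KI$, $n\rho^{T_0/2}\le K$, $N\le T$ and $\lambda\ge\lambda_0$. For $0\le u\le T$, the sieve version satisfies
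\[
\est(\wh\cA)+\pred(\wh\cA X)\le C(\psi+u/T)
\]
with probability at least $1-9e^{-u}$, where $C$ depends only on $K,\rho$ and $\lambda$.
\end{corollary}

When $T_0\le T/2$, the hypotheses of Theorem 2 in \cite{HLL} imply those of Corollary \ref{cor:1} for a suitable $K$. Their confidence level corresponds to $u=rN+\log T_0$, and then $u/T\lesssim\psi$ by \eqref{eq:exp}. The rate \eqref{eq:exp} is never of larger order than \eqref{eq:old}. For fixed ranks and $N\ge\log T$ it is smaller by the factor $\log T$, and consistency needs only $N/T\to0$.

\section{Minimax optimality}

Let $\mathcal P$ be the class of processes satisfying Assumptions \ref{as:1}--\ref{as:3} for given $K$, $(a_j)$, $r_1$ and $r_2$. Let $\mathcal P_0\subset\mathcal P$ consist of those with $\varepsilon_t\sim N(0,I)$ and $\sum_j\|A_j^*\|_\op\le1/2$.

\begin{theorem}[Lower bound]\label{thm:3}
Let $T\ge N\vee100L^2$ and $T_0=\lfloor T/2\rfloor$. There is a constant $c>0$, depending only on $L$, such that
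\[
\inf_{\wt\cA}\sup_{\mathcal P_0}\E\,\est(\wt\cA)\ge c\psi
\qquad\text{and}\qquad
\inf_{\wt M}\sup_{\mathcal P_0}\E\,\pred(\wt M)\ge c\psi .
\]
The infima run over all coefficient sequences and all matrices of fitted values that are measurable functions of $y_1,\dots,y_T$.
\end{theorem}

By Theorems \ref{thm:2} and \ref{thm:3}, $\psi$ is the minimax rate of both errors over $\mathcal P_0$, over $\mathcal P$, and over every class in between. In particular, the logarithms in \eqref{eq:exp} are necessary, and no logarithm is needed in \eqref{eq:poly}.

\section{Conclusion and discussion}

This paper finds the minimax rate of the supervised factor model and attains it adaptively. It also removes the exponential decay and bounded spectrum conditions that excluded long memory from the theory in \cite{HLL}.

Three questions remain open. First, like the estimator in Theorem 2 of \cite{HLL}, ours is a global minimizer of a nonconvex criterion, and we do not claim that it can be computed in polynomial time. Secondly, our prediction error is in-sample, as theirs is. Out-of-sample bounds under long memory would need a further argument. Finally, Assumption \ref{as:1} excludes nonstationary processes and those with non-summable VAR coefficients, such as ARFIMA with $d<0$.

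\appendix
\section{Technical details}

\subsection{More notations and preliminaries}

Let $A(\theta)=\sum_jA_j^*e^{-ij\theta}$. By \eqref{eq:model}, $(I-A)f(I-A)^{\mathsf H}=\Sigma$ almost everywhere. Hence
\begin{equation}\label{eq:flow}
f\succeq\kappa I,\qquad \kappa=K^{-1}(1+K)^{-2}.
\end{equation}
The covariance matrix of $(y_1,\dots,y_T)$ is therefore at least $\kappa I$. Each $A_j^*$ has rank at most $r$, so $\|A_j^*\|_\F\le\sqrt r\|A_j^*\|_\op$. Minkowski's inequality then gives
\begin{equation}\label{eq:mink}
\E\Big\|\sum_{j>q}A_j^*y_{t-j}\Big\|_2^2\le Kr\Big(\sum_{j>q}\|A_j^*\|_\op\Big)^2,
\qquad \E\|\mu_t\|_2^2\le K^3r .
\end{equation}
Put $\zeta=T^{-1}\sum_{t=1}^T\|\mu_t\|_2^2$, write $\|x\|_{L^2}=(\E\|x\|_2^2)^{1/2}$, and define
\[
D_\omega=Nk_1\mathbf 1(k_1<N)+Nk_2\mathbf 1(k_2<N)+k_1k_2p .
\]

We use three known facts. In the first two, $\xi$ has independent centered coordinates with $\E e^{x\xi_i}\le e^{Kx^2}$, and the constants depend only on $K$.

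\begin{itemize}
\item[(F1)] \emph{Hanson--Wright inequality} \cite{RV}. For a matrix $B$ and $x\ge0$,
\[
\mathbb P(|\xi^\top B\xi-\E\xi^\top B\xi|>x)\le2\exp\{-c\min(x^2/\|B\|_\F^2,\ x/\|B\|_\op)\}.
\]
By truncation, this extends to infinite sequences $\xi$ when $B=M^\top M$ and $\|M\|_\F<\infty$. In particular, $\|M\xi\|_2^2\lesssim\|M\|_\F^2+u\|M\|_\op^2$ with probability at least $1-2e^{-u}$.

\item[(F2)] \emph{Talagrand's comparison} \cite[Theorems 8.5.5 and 8.6.1]{Ve}. Let $F$ be a seminorm with $F(x)\le\ell\|x\|_2$, and let $\gamma$ be a standard Gaussian vector. Then $F(\xi)\lesssim\E F(\gamma)+\ell\sqrt u$ with probability at least $1-2e^{-u}$.

\item[(F3)] \emph{PAC-Bayes inequality}; see \cite[Lemma 1]{Zi}. Suppose that $\E e^{W(\vartheta)}\le2$ for each $\vartheta$, and let $\pi$ be a non-random probability measure. With probability at least $1-2e^{-x}$, every probability measure $\nu$ satisfies $\int W\,d\nu\le\mathrm{KL}(\nu\|\pi)+x$.
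\end{itemize}

\subsection{Proofs of theoretical results in Section 2}

Sections A.2.1--A.2.3 prove the main results from four lemmas, which are stated and proved in Section A.2.4. An auxiliary lemma is given in Section A.2.5.

\subsubsection{Proof of Theorem \ref{thm:1}}

We work on the event of Lemma \ref{lem:unif}, with $\eta$ chosen below. Fix $\omega$ with $k_i\ge r_i$, and let $H^\circ$ be either $0$ or $R$. For the sieve version take $H^\circ=0$. The columns of $R$ lie in $\M_1$, so $(\omega,\cA^*,H^\circ)$ is feasible. Put
\[
\Delta=\wh\cA-\cA^*,\qquad Z=\Delta X+\wh H-H^\circ,\qquad S=R-H^\circ,
\]
and let $\wh J=J_{\wh\omega}(\wh\cA,\wh H)$ and $J^\circ=J_\omega(\cA^*,H^\circ)$. Optimality gives
\begin{equation}\label{eq:basic}
\|Z\|_\F^2+n\wh J+\lambda\wh D_{\wh\omega}\le2\langle\cE+S,Z\rangle+nJ^\circ+\lambda\wh D_\omega .
\end{equation}

We split the error into three pieces, each of which is charged to only one of $\wh\omega=(\wh k_1,\wh k_2,\wh p)$ and $\omega$. Let $P$ be an orthogonal projector of rank $\wh k_1$ with $P\wh A_j=\wh A_j$ and $P\wh H=\wh H$. Let $Q$ be an orthogonal projector of rank $\wh k_2$ with $\wh A_jQ=\wh A_j$. With $Q_j=\mathbf 1(j\le\wh p)Q$, define
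\begin{align*}
\Delta_j^1&=\wh A_j-PA_j^*Q_j,& H^1&=\wh H,\\
\Delta_j^2&=-PA_j^*(I-Q_j),& H^2&=-PH^\circ,\\
\Delta_j^3&=-(I-P)A_j^*,& H^3&=-(I-P)H^\circ .
\end{align*}
Then $\Delta_j^1+\Delta_j^2=P\Delta_j$ and $\Delta_j^3=(I-P)\Delta_j$. The rows of the $\Delta_j^2$ lie in $\M_2+(I-Q)\M_2$, which has dimension at most $2r_2$.

Let $\omega'=(k_1,2k_2\wedge N,p)$, so that $\wh D_{\omega'}\le2\wh D_\omega$ and $J_{\omega'}\le J_\omega$. The pair $(\Delta^1,H^1,\wh\omega)$, $(\Delta^2,H^2,\omega')$ is admissible in the sense of Section A.2.4, and it produces the matrix $PZ$. The pair $(\Delta^3,H^3,\omega)$, $(0,0,\omega)$ is also admissible, and it produces $(I-P)Z$.

We have $\Delta_j^1=P\Delta_jQ$ for $j\le\wh p$ and $\Delta_j^1=\wh A_j$ for $j>\wh p$. Hence
\[
\|\Delta^1\|_\F^2\le\|\Delta\|_\F^2+\wh J,\qquad
\|\Delta^2\|_\F^2\le4\|\Delta\|_\F^2+2\wh J,\qquad
\|\Delta^3\|_\F^2\le\|\Delta\|_\F^2,
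\]
and $J_{\wh\omega}(\Delta^1,H^1)=\wh J$. Since projectors are contractions, $J_{\omega'}(\Delta^2,H^2)$ and $J_\omega(\Delta^3,H^3)$ are at most $J^\circ$. Adding the two instances of \eqref{eq:unif} gives
\begin{align*}
2\langle\cE,Z\rangle+c_1n\|\Delta\|_\F^2\le{}&\tfrac12\|Z\|_\F^2+6C_1\eta n(\|\Delta\|_\F^2+\wh J+J^\circ)\\
&+C_1\eta^{-1}(\wh D_{\wh\omega}+4\wh D_\omega)+2C_1u .
\end{align*}
Choose $\eta\le1$ with $6C_1\eta\le\min(1,c_1/2)$, and set $\lambda_0=C_1/\eta$. Add this inequality to \eqref{eq:basic}, and use $2\langle S,Z\rangle\le\|Z\|_\F^2/4+4\|S\|_\F^2$. The result is
\[
\tfrac14\|Z\|_\F^2+\tfrac12c_1n\|\Delta\|_\F^2\le2nJ^\circ+5\lambda\wh D_\omega+4\|S\|_\F^2+2C_1u .
\]
Finally, $\pred(\wh M)=\|Z-S\|_\F^2/n$ and $\est(\wh\cA)=\|\Delta\|_\F^2+\sum_{j>T_0}\|A_j^*\|_\F^2$. The two choices of $H^\circ$ give the two entries of the minimum. \qed

\subsubsection{Proof of Theorem \ref{thm:2}}

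Let $m\in\{\bar r,N\}$ and $p=s(m)$. Obtain $(k_1,k_2)$ from $(r_1,r_2)$ by replacing the larger rank by $m$, choosing either one in a tie. Then $k_1k_2=rm$. Put $q=\lfloor T_0/2\rfloor$. By \eqref{eq:s} and $T\ge100L^2$, we have $q\ge T/5\ge2p$. So $\omega=(k_1,k_2,p)$ is a structure, and
\begin{equation}\label{eq:D}
rmp\le D_\omega\le
\begin{cases}
2\bar rN+r_1r_2s(\bar r),&m=\bar r,\\
2rNs(N),&m=N.
\end{cases}
\end{equation}
It therefore suffices to bound each risk by a multiple of $D_\omega/T$. Integrating Theorem \ref{thm:1} over $u$ leaves three terms.

First, $\E\wh D_\omega\lesssim D_\omega$ by Lemma \ref{lem:pen}.

Secondly, $a_{p+1}^2<m/T$, and so $a_j^2\le L^2(2p/j)^{2\alpha}m/T$ for $j>p$. Since $w(x)\lesssim x^\alpha$ for $x\ge1$,
\[
\sum_{j>p}w(j/p)\|A_j^*\|_\F^2\lesssim\frac{rm}{T}\sum_{j>p}(p/j)^\alpha\lesssim\frac{rmp}{T}.
\]

Thirdly, stationarity, Minkowski's inequality and Lemma \ref{lem:freq} give $\E\|R\|_\flat^2\lesssim r^2n^3a_{T_0}^2\log^2n$. Use $k_2\ge r$, $a_{T_0}\le a_q$ and the above bound on $a_j$ at $j=q$ to get
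\begin{equation}\label{eq:tail}
\frac{\log(NT)}{k_2pn}\E\|R\|_\flat^2\lesssim\frac{r(Ta_q)^2\log^3T}{p}
\lesssim\frac{rmp}{T}\Big(\frac pT\Big)^{2\alpha-2}\log^3T\lesssim\frac{rmp}{T}.
\end{equation}
The last step uses $p/T\le L/\sqrt T$ and $\alpha>1$. This proves the first claim.

For the second claim, \eqref{eq:proj} is the orthogonal projection of $(\wh\cA,n^{-1/2}\wh M)$ onto the linear space of pairs $(\cA,n^{-1/2}\cA X)$. By Pythagoras' theorem, every $\mathcal B\in\R^{N\times N\times T_0}$ satisfies
\[
\est(\check\cA)+\pred(\check\cA X)\le\est(\wh\cA)+\pred(\wh M)+\est(\mathcal B)+\pred(\mathcal BX).
\]
Take $\mathcal B$ from Lemma \ref{lem:past}. Its expected contribution is at most a multiple of
\[
r\sqrt{r_1T}\,a_q\log T\le\frac{rr_1p}{T}+\frac{r(Ta_q)^2\log^2T}{p}\lesssim\frac{rmp}{T},
\]
by $r_1\le m$ and \eqref{eq:tail}. \qed

\subsubsection{Proof of Corollary \ref{cor:1}}

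Take the same structures with $p=s(m)\wedge T_0$, so that \eqref{eq:D} still holds, and fix the one with the smaller $D_\omega$. If $p=s(m)$, then $\rho^{2p}<m/T$. If $p=T_0$, then $\rho^{2p}\le(K/n)^4$. Since $w(j/p)\le w(1+j-p)$ for $j>p$, in both cases the approximation error is at most a multiple of $r\rho^{2p}\lesssim rm/T$.

The spectral density of $\mu_t$ is at most $K^3I$. By (F1) and \eqref{eq:mink}, with probability at least $1-4e^{-u}$,
\[
\zeta\lesssim r+u/T\lesssim r
\qquad\text{and}\qquad
\|R\|_\F^2\lesssim(1+u)nr\rho^{2T_0}\lesssim1 .
\]
Lemma \ref{lem:pen} then gives $\wh D_\omega\lesssim D_\omega$ outside a further event of probability $4e^{-u}$. The claim follows from Theorem \ref{thm:1}. \qed

\subsubsection{Four lemmas used in the above proofs}

For $i=1,2$, let $\Delta^i\in\R^{N\times N\times T_0}$, let $H^i\in\R^{N\times n}$, and let $\omega_i=(k_{i1},k_{i2},p_i)$ be a structure. We call the pair of triples $(\Delta^i,H^i,\omega_i)$ \emph{admissible} if the following hold.
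\begin{itemize}
\item[(a)] $k_{21}\ge r_1$, and $\rank(\Delta^i_{(2)})\le k_{i2}$ for $i=1,2$.
\item[(b)] For some orthogonal projector $P$ of rank $k_{11}$, the columns of $(\Delta^1_{(1)},H^1)$ lie in the range of $P$, and those of $(\Delta^2_{(1)},H^2)$ lie in $P\M_1$.
\item[(c)] The sum $\Delta=\Delta^1+\Delta^2$ satisfies $\sum_j\|\Delta_j\|_\op\le2K$.
\end{itemize}
The pair \emph{produces} the matrix $Z=\Delta X+H^1+H^2$. Assumptions \ref{as:1} and \ref{as:2} are in force in all the lemmas.

\begin{lemma}[Uniform deviation and curvature]\label{lem:unif}
There are $c_1,C_1>0$, depending only on $K$, such that the following holds for $\eta\in(0,1]$ and $u\ge0$. With probability at least $1-e^{-u}$, every admissible pair satisfies
\begin{equation}\label{eq:unif}
2\langle\cE,Z\rangle+c_1n\|\Delta\|_\F^2\le\tfrac12\|Z\|_\F^2+C_1(\beta_1+\beta_2+u),
\end{equation}
where $\beta_i=\eta n\{\|\Delta^i\|_\F^2+J_{\omega_i}(\Delta^i,H^i)\}+\wh D_{\omega_i}/\eta$.
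\end{lemma}

\begin{lemma}[Size of the penalty]\label{lem:pen}
Let $N\le T$, and fix $\omega$ with $k_1,k_2\ge r$. For $u\ge0$, we have $\wh D_\omega\lesssim(1+u/T+\zeta/r)D_\omega$ with probability at least $1-4e^{-u}$. Moreover, $\E\wh D_\omega\lesssim D_\omega$.
\end{lemma}

\begin{lemma}[Frequency sparsity of the truncated term]\label{lem:freq}
Suppose that Assumption \ref{as:3} holds, and let $2\le q\le l$. Let $R^{q,l}$ have columns $\sum_{j>q}A_j^*y_{t-j}$ for $1\le t\le l$, and let $\varphi_1,\dots,\varphi_l$ be the Hartley basis of $\R^l$. Then
\[
\sum_{k=1}^l\|R^{q,l}\varphi_k\|_{L^2}\lesssim r\,l^{3/2}a_q\log l .
\]
\end{lemma}

\begin{lemma}[Prediction from a finite past]\label{lem:past}
Suppose that Assumption \ref{as:3} holds and $q=\lfloor T_0/2\rfloor\ge2$. Let $\mathcal B$ contain the coefficients of the best linear predictor of $y_t$ from $y_{t-1},\dots,y_{t-T_0}$. Then
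\[
\est(\mathcal B)+\E\,\pred(\mathcal BX)\lesssim r\sqrt{r_1q}\,a_q\log q .
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:unif}]
We perturb each factor of the pair at random and apply (F3). Gaussian smoothing of this kind is used for quadratic and bilinear forms in \cite{Ol,CG}. The random rounding below is a form of Maurey's empirical method.

\medskip\noindent\textbf{Step 1} (Factorization).
Let $d_1=k_{11}$ and $d_2=k_{11}\wedge r_1$, so that $d_i\le k_{i1}$. Choose a basis $U\in\mathcal O^{N\times d_1}$ of the range of $P$ such that the span of its first $d_2$ columns contains $P\M_1$. If $k_{11}=N$, then $P=I$, and we use one non-random $U$ for all such pairs. Let $E_i$ consist of the first $d_i$ columns of $I_{d_1}$. Then
\[
\Delta_j^i=UE_iG_j^iV_i^\top,\qquad H^i=UE_iB_i\Phi^\top,
\]
with $G_j^i\in\R^{d_i\times k_{i2}}$, $B_i\in\R^{d_i\times n}$ and $V_i\in\mathcal O^{N\times k_{i2}}$. We take $V_i=I_N$ if $k_{i2}=N$. Thus
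\[
Z=U(E_1Z_1+E_2Z_2),\qquad Z_i=\sum_jG_j^iV_i^\top X_j+B_i\Phi^\top .
\]

\medskip\noindent\textbf{Step 2} (Priors and posteriors).
Put $\delta=\sqrt{\log(NT)}$. Given $\omega_1,\omega_2$ and positive integers $g_1,g_2$, define a prior $\pi$ under which all entries of the factors are independent, with the following laws.
\begin{itemize}
\item The entries of $\wt U$, $\wt V_i$ and $\wt G_j^i$ are centered Gaussian, with variances $1/N$, $\eta/g_i$ and $1/\{\eta n\,w(j/p_i)\}$, respectively. The exceptions are that $\wt U=U$ if $k_{11}=N$, and $\wt V_i=I_N$ if $k_{i2}=N$.
\item Each entry of $\wt B_i$ equals $\delta z$, for $z\in\mathbb Z$, with probability $\frac{NT}{NT+2}(NT+1)^{-|z|}$.
\end{itemize}
Let $\wt\Delta$, $\wt H$, $\wt Z$ and $\wt Z_i$ be built from these factors as in Step 1, with $\wt H=\wt H^1+\wt H^2$. Apply (F3) to $W(\wt\Delta,\wt H)$ from Lemma \ref{lem:exp}, taking $x$ equal to $u$ plus the sum of the eight integers that index $\pi$. The total failure probability over all priors is at most $2(e-1)^{-8}e^{-u}\le e^{-u}$. We work on the complementary event.

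For a given admissible pair, take $g_i=\lceil\wh\Gamma_{p_i}\rceil$ if $k_{i2}<N$, and $g_i=1$ otherwise. Then
\begin{equation}\label{eq:x}
x\le u+5(\wh D_{\omega_1}+\wh D_{\omega_2}).
\end{equation}
Define $\nu$ by recentering the Gaussian factors at $U$, $V_i$ and $G_j^i$. Under $\nu$, each entry of $\wt B_i$ is an independent unbiased random rounding of the corresponding entry of $B_i$ to one of the two adjacent points of $\delta\mathbb Z$. Write $\wt\E$ for integration with respect to $\nu$. By independence, $\wt\E\wt Z=Z$. Since $\wt\E\,\wt U^\top\wt U\preceq2I$,
\begin{equation}\label{eq:second}
\wt\E\|\wt Z\|_\F^2\le2\|Z\|_\F^2+2\sum_{i=1}^2\wt\E\|\wt Z_i-Z_i\|_\F^2 .
\end{equation}

\medskip\noindent\textbf{Step 3} (Variance and divergence).
Fix $i$, and abbreviate $d_i,k_{i2},p_i,g_i,G^i_j,V_i,B_i$ to $d,k,p,g,G_j,V,B$. Let $w_j=w(j/p)$ and $h=\sum_jw_j\|G_j\|_\F^2$, so that $\eta nh\le\beta_i$. The difference $\wt Z_i-Z_i$ is the sum of the three uncorrelated terms
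\[
\sum_jG_j(\wt V-V)^\top X_j,\qquad \sum_j(\wt G_j-G_j)\wt V^\top X_j,\qquad (\wt B-B)\Phi^\top .
\]
The first term vanishes if $k=N$. Otherwise its mean square is
\[
\frac\eta g\sum_{a,b}\Big\|\sum_j(G_j)_{ab}X_j\Big\|_\F^2\le\frac\eta g\,n\wh\Gamma_ph\le\beta_i .
\]
For the second term, $\|V^\top X_j\|_\F^2\le T\wh\Lambda_k$. If $k<N$, the perturbation of $V$ adds $(\eta k/g)\|X_j\|_\F^2\le Tk$ to the mean square, because $g\ge\wh\Lambda_N$. So by \eqref{eq:w} and $T\le2n$, the second term has mean square
\[
\frac{d}{\eta n}\sum_j\frac{\wt\E\|\wt V^\top X_j\|_\F^2}{w_j}\le\frac{8dp\wh\Lambda_k}{\eta}\le8\beta_i .
\]
Rounding a number $b$ has variance at most $\delta|b|$. With $\|B\|_1$ the entrywise $\ell_1$ norm, the third term therefore has mean square at most
\[
\delta\|B\|_1\le\delta\sqrt d\,\|H^i\|_\flat\le\frac{dkp}{\eta}+\frac{\eta\delta^2\|H^i\|_\flat^2}{kp}\le\beta_i .
\]
Hence $\wt\E\|\wt Z_i-Z_i\|_\F^2\le10\beta_i$.

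The divergence $\mathrm{KL}(\nu\|\pi)$ is a sum over the factors. The contributions of $\wt U$, $\wt V$ and $\wt G$ are
\[
\tfrac12Nk_{11}\mathbf 1(k_{11}<N)\le\beta_1,\qquad \frac{kg}{2\eta}\mathbf 1(k<N)\le\beta_i,\qquad \tfrac12\eta nh\le\beta_i .
\]
Rounding does not reverse signs, so $\wt\E\|\wt B\|_1=\|B\|_1$. As $\wt B$ is discrete and has at most $NT$ entries, its contribution is at most
\[
\wt\E\log\frac1{\pi(\wt B)}\le2+\frac{\log(NT+1)}{\delta}\|B\|_1\le2+2\delta\|B\|_1\le4\beta_i .
\]
Thus $\mathrm{KL}(\nu\|\pi)\le7(\beta_1+\beta_2)$.

\medskip\noindent\textbf{Step 4} (Curvature).
Let $\phi$ and $\mathsf T_\Delta$ be as in Section A.2.5. By the Eckart--Young theorem,
\[
\phi(M)=\min_{M'}\{\rank(M')+\|M-M'\|_\F^2\}.
\]
Averaging the minimizers shows that $\phi$ of an average of matrices is at most the sum of their $\phi$ values.

Attach one sign to the perturbation of $U$, one to the perturbations of $V_1,V_2$, and one to those of all the $G_j^i$. The eight resulting versions of $\wt\Delta$ have the same law, and their average is $\Delta$. Therefore $\wt\E\phi(\mathsf T_{\wt\Delta})\ge\phi(\mathsf T_\Delta)/8$. Condition (c) gives $\|\mathsf T_\Delta\|_\op\le2K$, and so
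\[
\wt\E\phi(\mathsf T_{\wt\Delta})\ge\frac{\|\mathsf T_\Delta\|_\F^2}{32K^2}=\frac{n\|\Delta\|_\F^2}{32K^2}.
\]
Insert this bound, \eqref{eq:x}, \eqref{eq:second} and Step 3 into $\wt\E W\le\mathrm{KL}(\nu\|\pi)+x$. Multiplying by $2/\tau$ gives \eqref{eq:unif}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pen}]
Let $\Xi=(\xi_1,\dots,\xi_T)$, and define $\Xi_j$ from $\xi_t$ as $X_j$ is defined from $y_t$. With $w_j=w(j/p)$, consider the seminorm
\[
F(\Xi)=\max\Big\{\Big\|\sum_jb_j\Xi_j\Big\|_\F:\ \sum_jw_jb_j^2\le1\Big\}.
\]
By \eqref{eq:w}, the constraint implies $\sum_j|b_j|\le\sqrt{2p}$. Hence $F(\Xi)\le\sqrt{2p}\,\|\Xi\|_\F$.

Now $F^2$ is the largest eigenvalue of the matrix with entries $\langle\Xi_j,\Xi_l\rangle/\sqrt{w_jw_l}$. For standard Gaussian $\Xi$, the mean of this matrix is at most $NnI$, and each inner product has variance at most $2Nn$. Bounding the centered matrix by its Frobenius norm gives
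\[
\E F^2\le Nn+2p\sqrt{2Nn}\le T(N+3p).
\]
In the Gaussian case we also have $\E\|\Xi\|_\op\le\sqrt N+\sqrt T$. By (F2), under Assumption \ref{as:2} and with probability at least $1-4e^{-u}$,
\[
F(\Xi)^2\lesssim T(N+p)+pu\qquad\text{and}\qquad\|\Xi\|_\op^2\lesssim T+u .
\]
Splitting $y_t=\varepsilon_t+\mu_t$ now yields, for all $k$,
\[
\wh\Lambda_k\lesssim k(1+u/T)+\zeta,\qquad \wh\Gamma_p\lesssim(N+p)(1+u/T)+p\zeta .
\]
The first claim follows because $(k_1+k_2)p\zeta\le2k_1k_2p\,\zeta/r$. For the second, integrate over $u$ and use $\E\zeta\le K^3r$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:freq}]
Split the lags into the blocks $\mathcal I_b=\{q+bl+1,\dots,q+(b+1)l\}$ for $b\ge0$, and let $R_b$ be the corresponding part of $R^{q,l}$. For $1\le t\le l$ and $j\in\mathcal I_b$, the index $t-j$ ranges over a window of $2l-1$ integers. Let $\wh y(\theta)=\sum_vy_ve^{-iv\theta}$, summed over this window, and define $\wh\varepsilon$ and $\wh\mu$ likewise. With $A_{[b]}(\theta)=\sum_{j\in\mathcal I_b}A_j^*e^{-ij\theta}$,
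\[
R_b\varphi_k=\frac1{2\pi}\int_{-\pi}^\pi A_{[b]}(\theta)\wh y(\theta)\sum_{t=1}^le^{it\theta}\varphi_k(t)\,d\theta .
\]
For $|x|\le\pi$ we have $|\sum_{t=1}^le^{itx}|\le\min(l,\pi/|x|)$. It follows that $\sum_k|\sum_te^{it\theta}\varphi_k(t)|\lesssim\sqrt l\log l$, uniformly in $\theta$. Hence
\[
\sum_k\|R_b\varphi_k\|_{L^2}\lesssim\sqrt l\,\log l\int_{-\pi}^\pi\|A_{[b]}(\theta)\wh y(\theta)\|_{L^2}\,d\theta .
\]
Since $\wh y=\wh\varepsilon+\wh\mu$,
\[
\|A_{[b]}(\theta)\wh y(\theta)\|_{L^2}^2\le\|A_{[b]}(\theta)\|_\F^2\,\{4lK+2\E\|\wh\mu(\theta)\|_2^2\}.
\]
By the Cauchy--Schwarz inequality, Parseval's identity and \eqref{eq:mink}, the integral is at most a multiple of
\[
\Big(\sum_{j\in\mathcal I_b}\|A_j^*\|_\F^2\Big)^{1/2}(lr)^{1/2}\lesssim r\,l\,a_{q+bl}.
\]
Finally, $l\ge q$ gives $\sum_{b\ge0}a_{q+bl}\le La_q\sum_{b\ge0}(1+b)^{-\alpha}\lesssim a_q$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:past}]
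Let $\Sigma_{\mathcal B}$ be the error covariance of the predictor. Then $\Sigma\preceq\Sigma_{\mathcal B}\preceq KI$, and
\[
\epsilon:=\E\,\pred(\mathcal BX)=\operatorname{tr}(\Sigma_{\mathcal B}-\Sigma).
\]
By \eqref{eq:flow}, $\est(\mathcal B)\le\epsilon/\kappa$. The eigenvalues of $\Sigma^{-1}\Sigma_{\mathcal B}$ lie in $[1,K^2]$, so $\log\det(\Sigma^{-1}\Sigma_{\mathcal B})\ge\epsilon/K^3$.

Let $z_t=\Sigma^{-1/2}(y_t-\sum_{j\le q}A_j^*y_{t-j})$ for $1\le t\le q$. The residual from the linear projection of $z_t$ on $z_1,\dots,z_{t-1}$ is $\Sigma^{-1/2}$ times the error of a linear predictor of $y_t$ with at most $2q\le T_0$ lags. Its covariance is therefore at least $\Sigma^{-1/2}\Sigma_{\mathcal B}\Sigma^{-1/2}$. Taking successive Schur complements gives
\[
q\epsilon/K^3\le\log\det\var(z_1,\dots,z_q).
\]
Choose an orthonormal basis $o_1,\dots,o_N$ such that the span of its first $r_1$ vectors contains $\Sigma^{-1/2}\M_1$. The variables $o_i^\top(z_1,\dots,z_q)\varphi_k$ are an orthogonal transformation of the coordinates of the $z_t$. Their standard deviations are at most $1+x_{ik}$, where $x_{ik}=\|o_i^\top\Sigma^{-1/2}R^{q,q}\varphi_k\|_{L^2}$ vanishes for $i>r_1$. By Hadamard's inequality and Lemma \ref{lem:freq},
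\[
q\epsilon/K^3\le2\sum_{i,k}x_{ik}\le2\sqrt{Kr_1}\sum_k\|R^{q,q}\varphi_k\|_{L^2}\lesssim r\sqrt{r_1}\,q^{3/2}a_q\log q .\qedhere
\]
\end{proof}

\subsubsection{An auxiliary lemma}

For $\Delta\in\R^{N\times N\times T_0}$, let $\mathsf T_\Delta$ be the $Nn\times NT$ block Toeplitz matrix that maps the stacked vector $(y_1,\dots,y_T)$ to $\operatorname{vec}(\Delta X)$. It is linear in $\Delta$, with $\|\mathsf T_\Delta\|_\F^2=n\|\Delta\|_\F^2$ and $\|\mathsf T_\Delta\|_\op\le\sum_j\|\Delta_j\|_\op$. For a matrix $M$ with singular values $\sigma_i$, put $\phi(M)=\sum_i\min(\sigma_i^2,1)$.

\begin{lemma}[Exponential inequality]\label{lem:exp}
There are $\tau,c_0>0$, depending only on $K$, such that the following holds for all non-random $\Delta$ and $H$. With $Z=\Delta X+H$, the variable
\[
W(\Delta,H)=\tau\big\{\langle\cE,Z\rangle-\tfrac18\|Z\|_\F^2\big\}+c_0\,\phi(\mathsf T_\Delta)
\]
satisfies $\E e^{W(\Delta,H)}\le2$.
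\end{lemma}

\begin{proof}
Write $\operatorname{vec}Z=M\xi+h$, where $\xi$ stacks all the $\xi_t$ with $t\le T$, and $\|M\|_\F<\infty$. By \eqref{eq:flow}, $MM^\top\succeq\kappa\mathsf T_\Delta\mathsf T_\Delta^\top$. Hence $v:=\phi(M)\ge\kappa\phi(\mathsf T_\Delta)$.

Let $\Pi$ be the symmetric contraction that divides the $i$th left singular vector of $M$ by $\max(1,\sigma_i)$. Then $\|\Pi M\|_\op\le1$ and $\|\Pi M\|_\F^2=v$. Let $\xi'$ be an independent copy of $\xi$, and put $\Upsilon=\|\Pi M(\xi-\xi')\|_2^2$. Then $\E\Upsilon=2v$, and (F1) gives $\mathbb P(\Upsilon<v)\le2e^{-cv}$. Also $\Upsilon\le2\|M\xi+h\|_2^2+2\|M\xi'+h\|_2^2$. So for $0<x\le2c$,
\begin{equation}\label{eq:laplace}
\big(\E e^{-x\|Z\|_\F^2}\big)^2\le\E e^{-x\Upsilon/2}\le e^{-xv/2}+2e^{-cv}\le3e^{-xv/2}.
\end{equation}

The column of $Z$ at time $t$ depends only on the innovations before $t$. Successive conditioning therefore gives
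\[
\E\exp\{2\tau\langle\cE,Z\rangle-2K^2\tau^2\|Z\|_\F^2\}\le1 .
\]
Take $\tau=\min\{1/(16K^2),16c\}$, so that $2K^2\tau^2\le\tau/8$. The Cauchy--Schwarz inequality and \eqref{eq:laplace} with $x=\tau/8$ yield
\[
\E\exp\big\{\tau\langle\cE,Z\rangle-\tfrac\tau8\|Z\|_\F^2\big\}\le\big(\E e^{-\tau\|Z\|_\F^2/8}\big)^{1/2}\le3^{1/4}e^{-\tau v/64}.
\]
The lemma follows with $c_0=\kappa\tau/64$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:3}}

We use the integration by parts behind the van Trees inequality \cite{GL}, adapted to the random norm in $\pred$. Constants in this proof depend only on $L$.

\medskip\noindent\textbf{Step 1} (Two submodels).
Let $\varepsilon_t\sim N(0,I)$. Let $A_1^*,\dots,A_p^*$ be supported on their upper left $d_1\times d_2$ blocks, and let all later slices vanish. We use two choices:
\begin{itemize}
\item[(i)] $(d_1,d_2)=(r_1,r_2)$ and $p=s(\bar r)$;
\item[(ii)] $(d_1,d_2)=(r,N)$ if $r_1\le r_2$ and $(N,r)$ otherwise, with $p=s(N)\wedge\lfloor\bar r/r\rfloor$.
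\end{itemize}
Both respect the rank constraints. In (ii), this is because $p$ slices of rank at most $r$ span at most $rp\le\bar r$ dimensions. The number of free entries, $d_1d_2p$, equals $r_1r_2s(\bar r)$ in (i) and is at least $\frac12\min\{rNs(N),\bar rN\}$ in (ii). These two numbers add up to at least $T\psi/2$. So it suffices to prove a lower bound of order $d_1d_2p/T$ in each submodel.

Put $m=d_1\vee d_2$ and $d=d_2p$, and collect the free entries in $\Theta\in\R^{d_1\times d}$. Since $p\le s(m)$, \eqref{eq:s} gives $p\le T_0$ and $d\le2Ln$.

\medskip\noindent\textbf{Step 2} (Prior).
For $G\in\R^{d_1\times d_2}$, let
\[
\chi(G)=\min\big\{1,\ \big(2-\|G\|_\op/(4\sqrt m)\big)_+\big\}.
\]
Consider the density proportional to $\chi(G)^2e^{-\|G\|_\F^2/2}$, which is supported on $\|G\|_\op\le8\sqrt m$. A standard Gaussian $G$ has $\E\|G\|_\op\le2\sqrt m$, so $\E\chi^2\ge1/2$ by Markov's inequality. Also $\|\nabla\chi\|_\F\le1/4$ almost everywhere. The trace of the Fisher information of this density is therefore at most
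\[
\E\|2\nabla\chi-\chi G\|_\F^2\big/\E\chi^2\le5d_1d_2 .
\]
Draw the $p$ blocks independently from this density, and multiply them by $(16L\sqrt T)^{-1}$. Then $\|A_j^*\|_\op\le\sqrt{m/T}/(2L)\le a_j$ for $j\le p$, and \eqref{eq:s} gives $\sum_j\|A_j^*\|_\op\le1/2$. Thus $\frac49I\preceq f\preceq4I$, and the prior is supported on $\mathcal P_0$. The trace of its information is at most a multiple of $Td_1d$.

\medskip\noindent\textbf{Step 3} (Score).
Let $\Omega$ be the covariance matrix of $(y_1,\dots,y_T)$, and let a dot denote differentiation in one entry of $\Theta$. Since $\|(I-A(\theta))^{-1}\|_\op\le2$, we have $\|\dot f(\theta)\|_\F\le16$. Parseval's identity gives $\|\dot\Omega\|_\F^2\le256T$. The Fisher information of the sample for this entry is thus
\[
\tfrac12\|\Omega^{-1/2}\dot\Omega\,\Omega^{-1/2}\|_\F^2\lesssim T .
\]
From now on, $\E$ refers to the joint law of $\Theta$ and the sample. Let $S\in\R^{d_1\times d}$ be the gradient in $\Theta$ of the logarithm of their joint density. The two information bounds give $\E\|S\|_\F^2\lesssim Td_1d$.

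For each sample, the joint density is Lipschitz and compactly supported in $\Theta$. Integration by parts gives
\begin{equation}\label{eq:ibp}
\E(S_{ab}\mid y_1,\dots,y_T)=0,\qquad
\E(S_{ab}\Theta_{a'b'}\mid y_1,\dots,y_T)=-\mathbf 1(a=a',\,b=b').
\end{equation}
For any estimator $\wt\Theta$ with finite risk, it follows that $\E\langle\wt\Theta-\Theta,S\rangle=d_1d$. By the Cauchy--Schwarz inequality, $\E\|\wt\Theta-\Theta\|_\F^2\gtrsim d_1d/T$. This proves the bound for $\est$.

\medskip\noindent\textbf{Step 4} (Prediction).
Let $\mathsf X\in\R^{d\times n}$ stack the first $d_2$ rows of $X_1,\dots,X_p$. The first $d_1$ rows of $M^*$ equal $\Theta\mathsf X$. Let $O$ be the polar factor of $\mathsf X$, so that $\|O\|_\op\le1$ and $\langle O,\mathsf X\rangle=\|\mathsf X\|_*$. Both $\mathsf X$ and $O$ are functions of the sample.

Let $\wt M_1$ be the first $d_1$ rows of any fit with finite risk. By \eqref{eq:ibp},
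\[
\E\langle\wt M_1-\Theta\mathsf X,\ SO\rangle=d_1\E\|\mathsf X\|_* .
\]
Since $\|SO\|_\F\le\|S\|_\F$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:vt}
\E\,\pred(\wt M)\ge\frac{d_1^2(\E\|\mathsf X\|_*)^2}{n\,\E\|S\|_\F^2}.
\end{equation}
It remains to bound $\E\|\mathsf X\|_*$ from below. As $\var(y_t\mid\Theta)\succeq I$, we have $\E\|\mathsf X\|_\F^2\ge nd$. Given $\Theta$, the mean of $\mathsf X\mathsf X^\top$ is at most $4nI$. Each of its entries is an inner product of two jointly Gaussian vectors in $\R^n$ whose covariance and cross-covariance matrices have operator norm at most $4$. Its variance is therefore at most $32n$, and
\[
\E\|\mathsf X\mathsf X^\top\|_\F^2\le16n^2d+32nd^2\lesssim n^2d .
\]
H\"older's inequality, applied to the singular values and to the expectation, gives
\[
\E\|\mathsf X\|_\F^2\le(\E\|\mathsf X\|_*)^{2/3}\,(\E\|\mathsf X\mathsf X^\top\|_\F^2)^{1/3}.
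\]
Hence $\E\|\mathsf X\|_*\gtrsim d\sqrt n$, and \eqref{eq:vt} yields $\E\,\pred(\wt M)\gtrsim d_1d/T$. \qed

\end{document}
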